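\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Algebraic Redundancy for State-Dependent Noise:\\ A Counterexample and a Short Proof of a Corrected Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a rule of Zhang and Tokekar for pruning the minimax tree of a robot that tracks a target under distance-dependent measurement noise. Their main theorem discards a node whose covariance exceeds a convex combination of other covariances by a margin proportional to a number of steps, $K$. If the margin is required for every $K$, the theorem is vacuously true. If $K$ is the remaining horizon, we show that it is false.

We then prove a corrected theorem from a single completion of the square. It needs no margin, but it compares future noise variances and strengthens the condition on common ancestors. With this ancestor condition and a measurement matrix of full column rank, one use of the original test increases the cost by at most the ratio of the largest to the smallest noise variance. This factor is tight. For stationary targets, under the same ancestor condition, a margin on the inverse covariances preserves optimality.
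\end{abstract}

\section{Introduction}

A robot that tracks a target can improve its estimate by choosing where to measure. When the sensor noise grows with distance, the benefit of a location depends on the target estimate, and hence on measurements that have not yet been taken. Zhang and Tokekar~\cite{zt} plan against the worst such measurements with a minimax tree. Their main result, Theorem~2 of~\cite{zt}, is a covariance test for removing nodes from this tree without losing the optimal policy.

Our aim is a simple proof of that result, and it can be met only in part. The statement has two readings. In the literal one, no node satisfies the hypothesis, and the proof takes one line. In the one needed for pruning, the statement is false, so no proof at full strength exists. A node with a large covariance may have its estimate close to the robot. Its next measurement is then accurate, and this can outweigh any initial disadvantage.

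Our positive contribution is a corrected rule with a short, self-contained proof. The idea is to run all competing filters with the Kalman gain of the node to be pruned. With the gain fixed, the covariance update is affine in the covariance and the noise variance together. Convex combinations and unequal noise are then handled by one inequality. The corrected rule has two additional hypotheses, one on future noise and one on the tree. We show that neither can simply be dropped.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:form} fixes the model. Section~\ref{sec:prune} states the results on pruning, and Section~\ref{sec:err} bounds the error of the original test. Section~\ref{sec:ex} works through two small trees, and Section~\ref{sec:conc} concludes. The main proofs are in the appendix.

\section{Related Work}\label{sec:rel}

Vitus et al.~\cite{vitus} introduced algebraic redundancy for sensor scheduling in linear systems. A node is redundant when its covariance dominates a convex combination of others. Their argument rests on the monotonicity and concavity of the Riccati map.

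Atanasov et al.~\cite{atanasov} carried this over to a mobile sensor whose noise depends on its own position but not on the target. Their proof applies the same controls to all nodes being compared and then selects the smallest term of a convex combination. We borrow both steps. They also compare nearby trajectories through a multiplicative bound on sensor information, which is close in spirit to our factor $\lambda$.

Zhang and Tokekar~\cite{zt} proposed the extension to target-dependent noise, and the model below is theirs. The problem is treated again in~\cite{ztj,thesis}. We have not examined those two texts, and our statements about the rule refer to~\cite{zt} only.

The fact that the Kalman gain minimizes the updated covariance is classical~\cite{am}. Sinopoli et al.~\cite{sinopoli}, among others, use it to derive monotonicity and concavity of Riccati maps. We apply the same device with the noise variance as a second variable, and verify the identity we need.

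\section{Problem Formulation}\label{sec:form}

The robot and the target move in the plane according to
\begin{align*}
X_r(t+1)&=f(X_r(t),u(t)),\\
X_o(t+1)&=C_tX_o(t)+v(t),
\end{align*}
where $u(t)$ lies in a finite nonempty set $\mathcal U(t)$ and $v(t)$ has covariance $\Sigma_v\succeq0$. A measurement equals $H(X_r)X_o$ plus noise of covariance $sI$. As in~\cite{zt}, the planner evaluates $s$ at the current estimate $\hat X_o$:
\begin{equation*}
s=b+(a-b)\min\{1,\|X_r-\hat X_o\|_2/\mathcal B\}.
\end{equation*}
In the notation of~\cite{zt}, $b=\delta_1^2$ and $a=\delta_1^2+\delta_2^2\mathcal C$. We assume $b>0$, so that $0<b\le s\le a$.

Writing $C=C_t$ and $R=H\Sigma H^T+sI$, the Kalman filter has gain $L_*=C\Sigma H^TR^{-1}$. On receiving $z$, it replaces the estimate by $C\hat X_o+L_*(z-H\hat X_o)$ and the covariance by
\begin{equation}\label{eq:ric}
\rho(\Sigma,s)=C\Sigma C^T-L_*RL_*^T+\Sigma_v .
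\end{equation}
If $H=I$, $C=cI$, $\Sigma_v=0$ and $\Sigma=\sigma I$, the update is
\begin{equation}\label{eq:scalar}
\hat X_o\mapsto c\,\frac{s\hat X_o+\sigma z}{s+\sigma},\qquad
\sigma\mapsto\frac{c^2}{1/\sigma+1/s}.
\end{equation}

Each node of the minimax tree stores $(X_r,\hat X_o,\Sigma)$. A \emph{control node} has one child per control, in which the robot has moved. These children are \emph{measurement nodes}. Each has one child per candidate measurement, in which the filter has been updated. The candidate sets are finite and nonempty, and may depend on the node. A leaf, reached after $T$ measurements, has value $\tr\Sigma_T$. The value $V$ of a control node is the minimum over its children, and that of a measurement node is the maximum.

A \emph{policy} selects a control at every control node. Its cost is the largest value of a leaf it can reach. By backward induction, $V(A)$ is the least cost of a policy started at $A$. Let $J^*$ be the value of the root. To \emph{prune} $A$ is to discard the policies that can reach $A$. Let $J_A\ge J^*$ be the least cost of those that remain.

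\medskip
\noindent\textbf{Problem:} Given distinct nodes $A,B_1,\dots,B_N$ at one level, with covariances $\Sigma_t^A,\Sigma_t^1,\dots,\Sigma_t^N$, find conditions under which $J_A=J^*$, or under which $J_A$ is within a known factor of $J^*$.
\medskip

Throughout, $\alpha_1,\dots,\alpha_N$ are non-negative weights with sum one, and $e_1,e_2$ are the standard basis vectors.

\section{Algebraic Redundancy Pruning}\label{sec:prune}

\subsection{The Original Rule}

Theorem~2 of~\cite{zt} has three hypotheses:
\begin{itemize}
\item[(C1)] $A$ and all the $B_i$ have the same robot position;
\item[(C2)] the least common ancestor of $A$ and each $B_i$ is a control node;
\item[(C3)] with $H_t$ the measurement matrix at that position, there are weights such that, ``for any $K$,''
\begin{equation}\label{eq:orig}
H_t\Sigma_t^AH_t^T\succeq\sum_i\alpha_iH_t\Sigma_t^iH_t^T+KaI .
\end{equation}
\end{itemize}
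It concludes that $\tr\Sigma_{t+K}^A\ge\tr\Sigma_{t+K}^i$ for some $i$, and that pruning $A$ preserves optimality.

Suppose that (\ref{eq:orig}) is required for every positive integer $K$. Taking traces gives $\tr(H_t\Sigma_t^AH_t^T)\ge Ka$ for all $K$, which is impossible since $a>0$. This proves the literal statement, and shows that it never prunes a node.

The proof in~\cite{zt} instead assumes (\ref{eq:orig}) for a given $K$ and looks $K$ steps ahead. In that reading both conclusions fail, and no larger margin restores them.

\begin{theorem}[Failure of Additive Margins]\label{thm:false}
Let $0<b<a$, $K\ge1$, $\gamma>0$ and $1\le r<a/b$. There is an instance with $H=I$, $\Sigma_v=0$, $T=K+2$ and time-varying $C_t$, and with nodes $A,B$ at time $2$, such that:
\begin{enumerate}
\item (C1) and (C2) hold, and $\Sigma_2^A\succeq\Sigma_2^B+\gamma I$;
\item $A$ and $B$ each have a single leaf below them, and
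$$J_A=V(B)>r\,V(A)=r\,J^*.$$
\end{enumerate}
\end{theorem}

The construction is given in the appendix. The choice $\gamma=Ka$, $r=1$ contradicts the rule.

The error enters through Theorem~5 of~\cite{zt}. It asserts that $\Sigma^A\succeq\Sigma^B$ and $H\Sigma^AH^T+s^AI\succeq H\Sigma^BH^T+s^BI$ together imply $\rho(\Sigma^A,s^A)\succeq\rho(\Sigma^B,s^B)$. For $C=H=I$ and $\Sigma_v=0$, the pairs $(10I,1)$ and $(5I,5)$ satisfy both assumptions, yet
$$\rho(10I,1)=\tfrac{10}{11}I\prec\tfrac52I=\rho(5I,5).$$

\subsection{A Corrected Rule}

Suppose that (C1) holds. Call paths from $A,B_1,\dots,B_N$ to the leaves \emph{matched} if they use the same controls. Their measurements may differ. Matched paths visit the same robot positions, so they share $H$ and $C$ at every step.

\begin{theorem}[Corrected Algebraic Redundancy]\label{thm:main}
Let $A,B_1,\dots,B_N$ satisfy (C1), and let $\lambda\ge1$. Suppose that:
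\begin{itemize}
\item[(i)] $\sum_i\alpha_i\Sigma_t^i\preceq\lambda\Sigma_t^A$;
\item[(ii)] at every step of any matched paths, the noise variances satisfy $\sum_i\alpha_is^i\le\lambda s^A$.
\end{itemize}
Then, along any matched paths,
\begin{equation}\label{eq:path}
\sum_i\alpha_i\Sigma_{t+K}^i\preceq\lambda\Sigma_{t+K}^A,
\qquad 0\le K\le T-t,
\end{equation}
and $V(B_i)\le\lambda V(A)$ for some $i$. Suppose also that:
\begin{itemize}
\item[(iii)] for each $i$, the least common ancestor $P_i$ of $A$ and $B_i$ is a control node, and its child $D_i$ on the way to $B_i$ satisfies $V(D_i)\le V(B_i)$.
\end{itemize}
Then $J_A\le\lambda J^*$.
\end{theorem}

The proof is in the appendix. For $\lambda=1$ we obtain both conclusions sought in~\cite{zt}, the first by taking traces in (\ref{eq:path}). No margin or rank assumption is needed, and the $\Sigma_t^i$ need not be comparable with each other.

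Condition (ii) holds with $\lambda=1$ when $a=b$, or when every measurement below $A$ is taken at distance at least $\mathcal B$ from the estimate. It always holds with $\lambda=a/b$.

Condition (iii) prevents $B_i$ from being merely a lucky outcome of its branch. It follows from (C2) if the path from $D_i$ to $B_i$ takes a maximizing child at each measurement node, because $V$ then never decreases along that path. In particular, (iii) is the same as (C2) when each candidate set has one element.

\subsection{Stationary Targets}

For a stationary target, a margin linear in $K$ can replace (i) and (ii), provided it is placed on the inverse covariances.

\begin{theorem}[Information Margin]\label{thm:static}
Let $C_t=I$, $\Sigma_v=0$, $\Sigma_0\succ0$, and $H(x)^TH(x)\preceq G$ for all robot positions $x$. Suppose that (C1) holds, that $K$ measurements remain, and that
\begin{equation}\label{eq:info}
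\Big(\sum_i\alpha_i\Sigma_t^i\Big)^{-1}\succeq(\Sigma_t^A)^{-1}+K\Big(\frac1b-\frac1a\Big)G .
\end{equation}
Then $V(B_i)\le V(A)$ for some $i$. If (iii) also holds, then $J_A=J^*$.
\end{theorem}

\section{Error Analysis}\label{sec:err}

We now bound the loss from one use of the original test.

\begin{theorem}[Loss of the Original Test]\label{thm:err}
Suppose that (C1) and (iii) hold, that (\ref{eq:orig}) holds for some $K\ge0$, and that $H_t$ has full column rank. Then
$$J^*\le J_A\le\frac ab\,J^*.$$
For any $a>b$ and $K\ge1$, the factor $a/b$ cannot be reduced.
\end{theorem}

To see this, drop the term $KaI$ from (\ref{eq:orig}), and multiply by a left inverse of $H_t$ on the left and by its transpose on the right. This gives $\Sigma_t^A\succeq\sum_i\alpha_i\Sigma_t^i$, so Theorem~\ref{thm:main} applies with $\lambda=a/b$. The instances constructed for Theorem~\ref{thm:false} have one candidate per measurement node. They therefore satisfy (iii) and show that the factor is tight.

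With enough process noise, no condition on the covariances alone can guarantee $V(B)\le V(A)$. Let $a>b$, $H=C_t=I$ and $\Sigma_v=qI$, where $q>0$ and $1/q\le1/b-1/a$. Hold the robot at the origin for the remaining $K\ge2$ steps, and let the only candidate measurement be the current estimate. Place the estimate of $A$ at the origin and that of $B$ at distance $\mathcal B$. The variances below $A$ and $B$ are then $b$ and $a$, respectively. Since $\rho(\Sigma,s)=qI+s\Sigma(\Sigma+sI)^{-1}$ and $\Sigma_{T-1}^B\succeq qI$, we get
$$\Sigma_T^A\prec(q+b)I\preceq\Big(q+\frac{qa}{q+a}\Big)I\preceq\Sigma_T^B,$$
whatever the covariances at $A$ and $B$. An exact rule for general moving targets thus needs further information, such as (ii).

\section{Examples}\label{sec:ex}

\subsection{A Time-Invariant Counterexample}

The original rule also fails for a constant model with ordinary robot motion. Let $f(x,u)=x+u$, $\mathcal U=\{\pm e_1\}$, $H=I$, $C_t=2I$, $\Sigma_v=0$, $b=1$, $a=5$, $\mathcal B=1/8$ and $T=3$. Start from $X_r=0$, $\hat X_o=e_1$ and $\Sigma_0=15I$. Use the single candidate $z=e_1/3$ at every step.

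Write $(m,\sigma)$ for the estimate $me_1$ with covariance $\sigma I$. By (\ref{eq:scalar}), a measurement with $s=5$ leaves $(1,15)$ unchanged, while
$$(1,15)\xrightarrow{s=1}\big(\tfrac34,\tfrac{15}4\big)\xrightarrow{s=5}\big(\tfrac87,\tfrac{60}7\big)\xrightarrow{s=5}\big(\,\cdot\,,\tfrac{240}{19}\big).$$
The robot visits only integer multiples of $e_1$. Hence $s=1$ when $m=1$ and the robot is at $e_1$, and $s=5$ otherwise. The eight control sequences give:
\begin{center}
\begin{tabular}{lcc}
\hline
Controls & Variances & $\tr\Sigma_3$\\
\hline
$(-,+,+)$ & $5,5,1$ & $15/2$\\
the four starting with $+$ & $1,5,5$ & $480/19$\\
the other three & $5,5,5$ & $30$\\
\hline
\end{tabular}
\end{center}

Let $A$ and $B$ be the control nodes reached by $(-,+)$ and $(+,-)$. Both have the robot at the origin, and their least common ancestor is the root. One step remains, and $15>60/7+5$, so (\ref{eq:orig}) holds with $K=1$. The rule prunes $A$, and with it the only optimal sequence. The cost rises from $7.5$ to more than $25$.

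These inequalities are strict, and the node labels depend continuously on $\Sigma_v$ and on the candidates. The failure therefore persists for small $\Sigma_v\succ0$ and for any number of candidates close enough to $e_1/3$. The rule then prunes every control node reached by $(-,+)$.

\subsection{The Ancestor Condition}

Condition (C2) cannot replace (iii) in Theorem~\ref{thm:main}. Let $a>b$, $H=C_t=\Sigma_0=I$, $\Sigma_v=0$, $\hat X_o(0)=e_1$, $\mathcal B=1$ and $T=3$. The robot first moves to $-e_1$ or to $e_1$, and takes its last two measurements at the origin.

At $-e_1$ the only candidate is $-ae_1$, which moves the estimate to $0$. At $e_1$ the candidates are $-be_1$ and $e_1$, which give the estimates $0$ and $e_1$. Every later candidate equals the current estimate. The three paths have variances $(a,b,b)$, $(b,b,b)$ and $(b,a,a)$, and a path has value $2/(1+\sum_j1/s_j)$.

Let $A$ and $B$ be the control nodes at time $2$ on the first two paths. They satisfy (C1), (C2), (i) and (ii) with $\lambda=1$. However, pruning $A$ forces the move to $e_1$. The adversary then selects the third path, which is worse than the first. Thus $J_A>J^*$.

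\section{Conclusion}\label{sec:conc}

The redundancy theorem of~\cite{zt} is vacuous or false, depending on the range of $K$. Its conclusions hold once the full covariances and the future noise variances are compared and the ancestor condition is strengthened. The only property of the filter needed for this is the optimality of its gain. A natural next step is to find inexpensive bounds on the reachable estimates that certify (ii) with $\lambda$ close to one. We have not measured how many nodes the corrected rules remove in practice.

\begin{thebibliography}{9}
\bibitem{zt} Z. Zhang and P. Tokekar, ``Non-myopic target tracking strategies for state-dependent noise,'' arXiv:1611.02343.
\bibitem{vitus} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol. 48, no. 10, pp. 2482--2493, 2012.
\bibitem{atanasov} N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, ``Information acquisition with sensing robots: Algorithms and error bounds,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2014, pp. 6447--6454. arXiv:1309.5390.
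\bibitem{ztj} Z. Zhang and P. Tokekar, ``Tree search techniques for adversarial target tracking with distance-dependent measurement noise,'' \emph{IEEE Trans. Control Systems Technology}, 2022.
\bibitem{thesis} Z. Zhang, ``Robot planning in adversarial environments using tree search techniques,'' Ph.D. dissertation, University of Maryland, 2021.
\bibitem{am} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automatic Control}, vol. 49, no. 9, pp. 1453--1464, 2004.
\end{thebibliography}

\section*{Appendix}

\begin{lemma}[One-Step Comparison]\label{lem}
Fix $C$, $H$, $\Sigma_v\succeq0$ and $\lambda\ge1$. Let $\Sigma^A,\Sigma^i\succeq0$ and $s^A,s^i>0$. If $\sum_i\alpha_i\Sigma^i\preceq\lambda\Sigma^A$ and $\sum_i\alpha_is^i\le\lambda s^A$, then
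$$\sum_i\alpha_i\,\rho(\Sigma^i,s^i)\preceq\lambda\,\rho(\Sigma^A,s^A).$$
\end{lemma}

\begin{proof}
For any gain $L$, we have
\begin{multline}\label{eq:square}
(C-LH)\Sigma(C-LH)^T+sLL^T+\Sigma_v\\
=\rho(\Sigma,s)+(L-L_*)R(L-L_*)^T .
\end{multline}
Indeed, by (\ref{eq:ric}) and $L_*R=C\Sigma H^T$, both sides expand to
$$C\Sigma C^T-LH\Sigma C^T-C\Sigma H^TL^T+LRL^T+\Sigma_v .$$
So the left side of (\ref{eq:square}) dominates $\rho(\Sigma,s)$, with equality at $L=L_*$. Take $L$ to be the Kalman gain for $(\Sigma^A,s^A)$, and put $F=C-LH$. Then
\begin{align*}
\sum_i\alpha_i\rho(\Sigma^i,s^i)
&\preceq\sum_i\alpha_i\big(F\Sigma^iF^T+s^iLL^T+\Sigma_v\big)\\
&\preceq\lambda\big(F\Sigma^AF^T+s^ALL^T+\Sigma_v\big)\\
&=\lambda\,\rho(\Sigma^A,s^A).
\end{align*}
\end{proof}

\section*{Proof of Theorem~\ref{thm:false}}

\begin{proof}
Let $f(x,u)=u$, with $\mathcal U(0)=\{\pm e_1\}$, $\mathcal U(1)=\{e_2\}$ and $\mathcal U(t)=\{0\}$ for $t\ge2$. Let $\mathcal B=1$, $\hat X_o(0)=e_1$ and $\Sigma_0=I$. Take $C_1=cI$ with $c$ large, and $C_t=I$ otherwise. The only candidate at the first step is $-ae_1$. At later steps it is the current estimate. The tree thus consists of two paths. Let $A$ and $B$ be the control nodes at time $2$ on the paths through $-e_1$ and $e_1$, respectively. They satisfy (C1) and (C2).

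The first variance is $a$ on the path to $A$ and $b$ on the path to $B$. By (\ref{eq:scalar}), the estimates become $0$ and $-\mu e_1$, where $\mu=(a-b)/(1+b)>0$. Both are at distance at least $1$ from $e_2$, so the second variance is $a$ on both paths. Hence $A$ and $B$ have estimates $0$ and $-c\mu e_1$, and covariances $\sigma_AI$ and $\sigma_BI$ with
$$\sigma_A=\frac{c^2}{1+2/a},\qquad\sigma_B=\frac{c^2}{1+1/a+1/b}.$$

The remaining $K$ measurements are taken at the origin, and the estimates no longer change. For $c\ge1/\mu$, their variances are $b$ below $A$ and $a$ below $B$. Therefore
$$V(A)=\frac{2}{1/\sigma_A+K/b},\qquad V(B)=\frac{2}{1/\sigma_B+K/a}.$$
As $c\to\infty$, we have $\sigma_A-\sigma_B\to\infty$ and $V(B)/V(A)\to a/b$. Choose $c$ so that $\sigma_A-\sigma_B\ge\gamma$ and $V(B)>rV(A)$. Then $J^*=V(A)$ and $J_A=V(B)$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

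\begin{proof}
1) \emph{Covariances.} Start from (i) and apply Lemma~\ref{lem} at each step, using (ii). This gives (\ref{eq:path}).

2) \emph{Values.} Follow an optimal policy from $A$ to a leaf, with any measurements. This leaf has $\tr\Sigma_T^A\le V(A)$. From each $B_i$, apply the same sequence of controls, with the measurements that are worst for that sequence. A fixed sequence is a policy, so $V(B_i)\le\tr\Sigma_T^i$. These paths are matched, and (\ref{eq:path}) gives
$$\min_iV(B_i)\le\sum_i\alpha_i\tr\Sigma_T^i\le\lambda\tr\Sigma_T^A\le\lambda V(A).$$

3) \emph{Pruning.} Take an optimal policy at the root. If it cannot reach $A$, then $J_A=J^*$. Otherwise $V(A)\le J^*$, and by step 2 and (iii) some $i$ satisfies
$$V(D_i)\le V(B_i)\le\lambda J^*.$$
Change the policy so that it moves from $P_i$ to $D_i$ and plays optimally from there. It can no longer reach $A$. Each leaf it reaches either was reachable before, and has value at most $J^*$, or lies below $D_i$, and has value at most $V(D_i)$. Hence $J_A\le\lambda J^*$.
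\end{proof}

\section*{Proof of Theorem~\ref{thm:static}}

\begin{proof}
Here all covariances are positive definite, and the matrix inversion lemma gives $\rho(\Sigma,s)^{-1}=\Sigma^{-1}+H^TH/s$. Take any matched paths. Let $W\preceq KG$ be the sum of $H^TH$ over their $K$ steps, and let $\bar\Sigma=\sum_i\alpha_i\Sigma_t^i$. Compare the paths from the $B_i$ with a filter that starts at $\bar\Sigma$ and always has variance $a$. Then
\begin{align*}
\sum_i\alpha_i\Sigma_T^i&\preceq\big(\bar\Sigma^{-1}+W/a\big)^{-1}\\
&\preceq\big((\Sigma_t^A)^{-1}+W/b\big)^{-1}\preceq\Sigma_T^A .
\end{align*}
The first inequality is Lemma~\ref{lem}, applied $K$ times with $\lambda=1$. The second follows from (\ref{eq:info}) and $W\preceq KG$, and the third from $s\ge b$. This is (\ref{eq:path}) at the leaves with $\lambda=1$, which is all that steps 2 and 3 of the preceding proof require of the covariances.
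\end{proof}

\end{document}
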